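# A Short Proof of the Maximal Principle for Linear Systems with Convex Cost under an Interiority Condition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A short proof is given of the maximal principle of Heins and Mitter, which characterizes optimal controls of a linear differential system with a nonsmooth convex cost. Their summability and interiority hypotheses are retained. Responses lie in $L^p$ and controls in $L^r$, $1\le p,r\le\infty$, and interiors are taken in a topology paired with $L^q$, $1/p+1/q=1$. The state is allowed finitely many jumps, and the Hahn–Banach theorem assigns a price to a jump at each instant. This price is the adjoint function. Neither a duality theorem nor the theory of convex integral functionals is used.

## 1. INTRODUCTION

Optimality conditions for convex control problems are commonly derived from duality. Building on Rockafellar's work on stable convex programs [1] and convex integral functionals [2], Heins and Mitter [3] obtained a necessary and sufficient maximal principle for linear systems with a nondifferentiable convex cost. Rockafellar treated general convex problems of Bolza in [4, 5] and state constraints in [6]. Pennanen and Perkkiö [7] later developed a duality in which the derivative of the state is perturbed by a measure. Elementary proofs by needle variations are also available [8, 9], but they assume differentiability in the state.

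The shortest earlier route known to me is that of [3], or its restatement through the sum and chain rules for subgradients. Written out in full, it has five parts: a separation argument, the continuity of an integral functional on $L^p$, the representation of the multiplier in $L^q$, the computation of the adjoint of the response operator, and a passage from integral to pointwise inequalities. The proof below keeps only the first and the last. It perturbs the system by finitely many jumps of the state. A linear functional on such perturbations is already a function $\eta:[0,T]\to R^n$, so it needs neither a continuity argument nor a representation theorem. One jump gives each transversality condition. Two jumps give an inequality that contains the absolute continuity of $\eta$, the adjoint equation, and the maximum condition.

The aims of the paper are:

(i) To prove the maximal principle [3, Theorem 4.4] in this way, under the hypotheses of [3]. This is Theorem 3.3.

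(ii) To recover its integral form [3, Theorem 4.3] and, when an optimal control exists, a solution of the dual problem.

(iii) To show that for $p=\infty$ the paired topology used in the interiority hypothesis cannot be replaced by the norm topology.

Several ideas are borrowed. Taking a subgradient of a perturbed minimum value is the method of [1]. The closest perturbation is that of [7], where all finite measures are paired with continuous arcs and conjugates of integral functionals are computed. Inequality (3.3) below is a support-price condition of the kind used in growth theory; compare [10]. Testing against countably many controls is a standard device, and the sufficiency argument is classical [11]. The contribution here is to use only finitely supported perturbations, without any topology on them, and to read the regularity of $\eta$ from (3.3) afterwards.

## 2. CONVEX FUNCTIONS ON VECTOR SPACES

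An extended-real function is convex if its epigraph is convex. We write $\partial F$ for the subdifferential of $F$, $F^*$ for its conjugate, and $Q$ for the rationals. A star on a matrix denotes transposition. We use the Hahn–Banach theorem in the form that every finite sublinear functional majorizes a linear one. We also use the continuity of a proper convex function on $R^N$ in the interior of its effective domain. The following two lemmas are standard.

**LEMMA 2.1.** *Let $V$ be a convex function from a real vector space $D$ to $[-\infty,+\infty]$. Suppose that $V(0)$ is finite and that, for each $d\in D$, $V(\epsilon d)<+\infty$ for all small $|\epsilon|$. Then $V\ge V(0)+\lambda$ for some linear functional $\lambda$ on $D$.*

*Proof.* The origin lies between $d$ and $-\epsilon d$, so $V(d)=-\infty$ would force $V(0)=-\infty$. The quotient $[V(\epsilon d)-V(0)]/\epsilon$ is therefore finite for small $\epsilon\ne0$, and it is nondecreasing in $\epsilon$. Its limit as $\epsilon\downarrow0$ is finite, sublinear in $d$, and at most $V(d)-V(0)$. Take a linear $\lambda$ below this limit. ||

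**LEMMA 2.2.** *Let $F$ be a lower semi-continuous (l.s.c.) proper convex function on $R^N$ whose effective domain has an interior point $z_0$. Then for every $z$,*

$$F(z)=\lim_{j\to\infty}\ \inf\{F(z')\mid z'\in Q^N,\ |z'-z|<1/j\}.$$

*Proof.* Lower semi-continuity gives "$\le$". If $F(z)<+\infty$ and $0<\theta<1$, then $F$ is continuous at $(1-\theta)z+\theta z_0$, and its value there is at most $(1-\theta)F(z)+\theta F(z_0)$. Approximate this point by rational points and let $\theta\downarrow0$. ||

## 3. OPTIMAL CONTROL OF LINEAR PROCESSES WITH CONVEX COST

### 3.1. Formulation of the Problem

Let $A(t)$ and $B(t)$ be continuous $n\times n$ and $n\times m$ matrices on $[0,T]$, and let $\Phi(t,s)$ be the transition matrix of $A$. Let $1\le p,r\le\infty$, with conjugate exponents $q,r'$. A *pair* is any $(u,x)\in L^r[0,T;R^m]\oplus R^n$. Its *response* $\phi$ solves

$$d\phi/dt=A(t)\phi+B(t)u,\qquad \phi(0)=x,$$

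and its *cost* is

$$H(u,x)=l_0(x)+l_1(\phi(T))+\int_0^T[h(t,u(t))+k(t,\phi(t))]\,dt. \tag{3.1}$$

Constraints are expressed by the value $+\infty$. A pair is *optimal* if its cost is finite and minimal.

We assume throughout:

(i) $l_0$ and $l_1$ are l.s.c. proper convex functions, with effective domains $G_0$ and $G_T$.

(ii) $h(t,z)$ and $k(t,y)$ are measurable in $t$. For $0<t<T$ they are l.s.c. proper convex in the second variable, and their effective domains $\Omega$ and $G_t$ have interior points.

(iii) $h^*(t,u^*(t))$ and $k^*(t,\phi^*(t))$ are summable for some $u^*\in L^{r'}$ and $\phi^*\in L^q$.

(iv) $k(t,\psi(t))$ is summable for every $\psi$ in $X=\{\psi\in L^p\mid \psi(t)\in G_t\text{ a.e.}\}$.

(v) Some pair $(u_0,x_0)$ of finite cost has a response $\phi_0$ with $\phi_0\in\operatorname{int}X$ and $\phi_0(T)\in\operatorname{int}G_T$.

Following [3, Sections 2 and 3], $L^p$ is topologically paired with $L^q$. Thus $\operatorname{int}X$ refers to the norm if $p<\infty$, and to any locally convex topology with dual $L^1$ if $p=\infty$.

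The hypotheses of [3, Theorems 4.3 and 4.4] imply (i)–(v). That paper also assumes that $h$ is summable along admissible controls, so its admissible pairs are exactly the pairs of finite cost. We do not otherwise need that assumption, nor its assumption of subdifferentiability.

By Lemma 2.2, $h(t,u(t))$ and $k(t,\psi(t))$ are measurable for $u\in L^r$ and $\psi\in L^p$. By (iii), the first has the summable minorant $\langle u(t),u^*(t)\rangle-h^*(t,u^*(t))$, and the second has a similar one. All their integrals are therefore defined in $]-\infty,+\infty]$.

The next lemma is the familiar fact that a nontrivial pointwise constraint has empty interior in these topologies.

**LEMMA 3.1.** *Under (i)–(v), $G_t=R^n$ for almost every $t$. Hence $k(t,\psi(t))$ is summable for all $\psi\in L^p$.*

*Proof.* Fix $y\in Q^n$ and $s\in[0,T]$. The functions vanishing near $s$ form a dense subspace of $L^p$. This is clear for $p<\infty$, and for $p=\infty$ it holds because no nonzero element of $L^1$ annihilates them. So some function equal to $y$ near $s$ belongs to $X$, and $y\in G_t$ for almost all $t$ near $s$. By compactness, $y\in G_t$ a.e. on $[0,T]$. Thus for almost every $t$ the convex set $G_t$ contains $Q^n$. ||

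### 3.2. Jumps of the State and the Maximal Principle

Fix a pair $(\bar u,\bar x)$ with response $\bar\phi$. If its cost is finite, then for any pair $(u,x)$ with response $\phi$ we put

$$w=\phi-\bar\phi,\qquad \Delta(t)=h(t,u(t))-h(t,\bar u(t))+k(t,\phi(t))-k(t,\bar\phi(t)).$$

**THEOREM 3.2 (Maximal Principle on Intervals).** *Assume (i)–(v). A pair $(\bar u,\bar x)$ of finite cost is optimal if and only if there is a function $\eta:[0,T]\to R^n$ such that*

$$\eta(0)\in\partial l_0(\bar x),\qquad -\eta(T)\in\partial l_1(\bar\phi(T)), \tag{3.2}$$

*and, for every pair $(u,x)$, of finite cost or not, and all $0\le s<t\le T$,*

$$\langle\eta(t),w(t)\rangle-\langle\eta(s),w(s)\rangle\le\int_s^t\Delta(\tau)\,d\tau. \tag{3.3}$$

*Proof. Necessity.* Let $D$ be the vector space of functions $d:[0,T]\to R^n$ that vanish outside a finite set. Let the state jump by $d(s)$ at each time $s$. That is, define $H(u,x,d)$ by (3.1), with $\phi(t)$ replaced by

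$$\phi(t)+\sum_{s\le t}\Phi(t,s)d(s)$$

and with the term $l_0(x)$ unchanged. This trajectory is linear in $(u,x,d)$, so

$$V(d)=\inf_{u,x}H(u,x,d)$$

is convex. Also $V(0)=H(\bar u,\bar x)$. By (iv) and (v), $V(\epsilon d)\le H(u_0,x_0,\epsilon d)<+\infty$ for small $|\epsilon|$. Hence Lemma 2.1 applies. Every linear functional on $D$ has the form $d\mapsto-\sum_s\langle\eta(s),d(s)\rangle$, so there is a function $\eta$ with

$$H(u,x,d)+\sum_s\langle\eta(s),d(s)\rangle\ge H(\bar u,\bar x)\qquad\text{for all }u,x,d. \tag{3.4}$$

We make three choices in (3.4).

(a) Start at an arbitrary $y$, jump at time $0$ to $\bar x$, and use $\bar u$. This gives
$$l_0(y)+\langle\eta(0),\bar x-y\rangle\ge l_0(\bar x).$$

(b) Use $(\bar u,\bar x)$, and jump at time $T$ to an arbitrary $y$. This gives
$$l_1(y)+\langle\eta(T),y-\bar\phi(T)\rangle\ge l_1(\bar\phi(T)).$$
Together, (a) and (b) are (3.2).

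(c) Start at $\bar x$, use $u$ on $[s,t[$ and $\bar u$ elsewhere, and take the two jumps $d(s)=w(s)$ and $d(t)=-w(t)$. The trajectory equals $\phi$ on $[s,t[$ and $\bar\phi$ elsewhere. Both endpoint costs are those of $(\bar u,\bar x)$, so (3.4) becomes (3.3).

*Sufficiency.* By (3.2), and (3.3) on $[0,T]$,

$$H(u,x)-H(\bar u,\bar x)\ge\langle\eta(0),w(0)\rangle-\langle\eta(T),w(T)\rangle+\int_0^T\Delta\,dt\ge0.\quad ||$$

**THEOREM 3.3 (Maximal Principle).** *Assume (i)–(v). A pair $(\bar u,\bar x)$ is optimal if and only if there is an absolutely continuous $\eta:[0,T]\to R^n$ that satisfies (3.2) and, for almost every $t$,*

$$d\eta/dt=-A^*(t)\eta(t)+\xi(t),\qquad \xi(t)\in\partial k(t,\bar\phi(t)), \tag{3.5}$$

$$\langle B(t)\bar u(t),\eta(t)\rangle-h(t,\bar u(t))=\max_{z\in\Omega}\,[\langle B(t)z,\eta(t)\rangle-h(t,z)]. \tag{3.6}$$

*Proof. Necessity.* Take $\eta$ from Theorem 3.2. For $e\in R^n$, apply (3.3) to the two pairs $(\bar u,\bar x\pm e)$. For these pairs $w(t)=\pm\Phi(t,0)e$, and the corresponding functions $\Delta_\pm$ are summable by Lemma 3.1. We get

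$$|\langle\Phi^*(t,0)\eta(t)-\Phi^*(s,0)\eta(s),\,e\rangle|\le\int_s^t(|\Delta_+|+|\Delta_-|)\,d\tau.$$

So $\Phi^*(\cdot,0)\eta$ is absolutely continuous, and hence so is $\eta$. Put $\xi=d\eta/dt+A^*\eta$. For every pair the product rule gives

$$\frac d{dt}\langle\eta,w\rangle=\langle\xi,w\rangle+\langle\eta,B(u-\bar u)\rangle\quad\text{a.e.} \tag{3.7}$$

Whenever $\Delta$ is summable, we may therefore differentiate (3.3). For almost every $t$, with $y=\phi(t)$, this yields

$$\begin{aligned}&\langle\xi(t),y-\bar\phi(t)\rangle+\langle\eta(t),B(t)(u(t)-\bar u(t))\rangle\\&\qquad\le k(t,y)-k(t,\bar\phi(t))+h(t,u(t))-h(t,\bar u(t)).\end{aligned} \tag{3.8}$$

We use this for countably many pairs. Let $x\in Q^n$, and let $u$ be either $\bar u$ or one of the controls

$$u_{z,j}(t)=\begin{cases}z,&h(t,z)\le j,\\ \bar u(t),&\text{otherwise,}\end{cases}\qquad z\in Q^m,\quad j=1,2,\dots.$$

Each of these pairs has summable $\Delta$. Outside a single null set, all the resulting inequalities (3.8) hold, $h(t,\bar u(t))$ is finite, and $G_t=R^n$. Fix such a $t$.

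For fixed $u$, the point $\phi(t)$ runs through a dense set as $x$ runs through $Q^n$, because $\Phi(t,0)$ is invertible. Since $k(t,\cdot)$ is continuous, (3.8) holds for all $y\in R^n$. The choice $u=\bar u$ now gives (3.5). For rational $z\in\Omega$, the choice $y=\bar\phi(t)$, $u=u_{z,j}$ with $j\ge h(t,z)$ gives

$$h(t,z)\ge h(t,\bar u(t))+\langle\eta(t),B(t)(z-\bar u(t))\rangle. \tag{3.9}$$

This is trivial for $z\notin\Omega$, so by Lemma 2.2 it holds for every $z\in R^m$. That is (3.6).

*Sufficiency.* Condition (3.6) implies (3.9). Taking $z=u_0(t)$ shows that $h(t,\bar u(t))$ is summable. By (3.2) and Lemma 3.1, the pair $(\bar u,\bar x)$ then has finite cost. For any pair, adding (3.9) at $z=u(t)$ to the subgradient inequality in (3.5) gives (3.8). Integrating with the help of (3.7) gives (3.3), and Theorem 3.2 applies. ||

### 3.3. The Integral Form and the Dual Problem

The proof of the maximal principle is now complete. We deduce from it the form stated in [3, Theorem 4.3]. Write $I_h(u)=\int_0^T h(t,u(t))\,dt$ on $L^r$ and $I_k(\psi)=\int_0^T k(t,\psi(t))\,dt$ on $L^p$. With $(\phi^*,y^*)\in L^q\oplus R^n$ associate the solution $\eta$ of

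$$d\eta/dt=-A^*\eta-\phi^*,\qquad \eta(T)=y^*.$$

In the notation of [3], $\Lambda^*(\phi^*,y^*)=(B^*\eta,\eta(0))$.

**COROLLARY 3.4.** *Assume (i)–(v). A pair $(\bar u,\bar x)$ is optimal if and only if some $(\phi^*,y^*)\in L^q\oplus R^n$ satisfies*

$$\eta(0)\in\partial l_0(\bar x),\quad -y^*\in\partial l_1(\bar\phi(T)),\quad B^*\eta\in\partial I_h(\bar u),\quad -\phi^*\in\partial I_k(\bar\phi). \tag{3.10}$$

*Proof.* If the pair is optimal, take $\eta,\xi$ from Theorem 3.3 and put $\phi^*=-\xi$, $y^*=\eta(T)$. For $\psi\in L^p$,

$$\pm\langle\xi,\psi\rangle\le k(t,\bar\phi\pm\psi)-k(t,\bar\phi)\quad\text{a.e.}$$

By Lemma 3.1, $\langle\xi,\psi\rangle$ is summable for every $\psi\in L^p$. By the converse of Hölder's inequality, this property implies $\xi\in L^q$. Integrating the pointwise subgradient inequalities gives (3.10).

Conversely, add the four subgradient inequalities in (3.10). The linear terms cancel by (3.7), leaving $H(u,x)\ge H(\bar u,\bar x)$. ||

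*Remark.* The dual problem of [3] is to maximize

$$H^*(\phi^*,y^*)=-l_0^*(\eta(0))-l_1^*(-y^*)-I_h^*(B^*\eta)-I_k^*(-\phi^*).$$

The definition of the conjugates and the product rule for $\langle\eta,\phi\rangle$ give $H^*(\phi^*,y^*)\le H(u,x)$. Equality holds at $(\bar u,\bar x)$ exactly when (3.10) holds. Thus, under (i)–(v), if an optimal pair exists then the dual maximum is attained and equals the primal minimum.

### 3.4. Example with a State Constraint

By Lemma 3.1, the interiority hypothesis of [3] permits control and endpoint constraints but excludes nontrivial running state constraints. One might try to admit these by taking $p=\infty$ and reading $\operatorname{int}X$ in the norm topology, which is not paired with $L^1$. With that reading, Theorem 3.3 and [3, Theorem 4.4] would be false.

Take $n=m=1$, $T=2$, $r=2$, $d\phi/dt=u$, $h(t,z)=z^2/2$, and $l_1=0$. Let $l_0$ be the indicator function of $\{0\}$, and let $k(t,\cdot)$ be that of

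$$G_t=[\,1-2|t-1|,\ +\infty[\,,\qquad 0<t<2.$$

Then (i)–(iv) hold. The response $\phi_0(t)=2t$ stays at distance at least $1$ from the boundary of $G_t$, so it lies in the norm interior of $X$.

By continuity, every response of finite cost has $\phi(1)\ge1$. Its cost is then at least $1/2$, by the Schwarz inequality. Hence the control $\bar u$ equal to $1$ on $[0,1]$ and to $0$ afterwards is optimal. Its response is interior to $G_t$ for $t\ne1$, so (3.5) forces an absolutely continuous $\eta$ to be constant. But (3.6) forces $\eta=\bar u$ a.e., a contradiction. This is the known phenomenon of jumps in the adjoint function [6].

*Remark.* Theorem 3.2 remains true with the norm interior in $L^\infty$, and so characterizes optimality in such state-constrained problems. Its proof does not use Lemma 3.1. It uses the interior of $X$ only to ensure that $\phi_0+\epsilon\psi\in X$ for each bounded measurable $\psi$ and small $|\epsilon|$.
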